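# Polynomial Learnability of Complete *k*-edge Automata over Lattice-Ordered Alphabets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A *k*-edge automaton leaves each state by at most *k* edges, labelled by intervals of an ordered alphabet. Such automata are known to be identifiable from polynomial time and data when the order is total. We prove this for every countable lattice whose meets and joins are available to the learner, provided that the automaton is complete. An automaton with $n$ states has a characteristic set of at most $nk(2n+3k)$ strings, each shorter than $3n$, whatever the size, height or dimension of the lattice. The learner returns an equivalent complete automaton with the least number of states, possibly with more than $k$ edges per state. We also show that efficient online learners for one principal filter and one principal ideal yield a polynomial learner for the whole class from membership and improper equivalence queries. For an incomplete automaton, both methods find a classifier that is correct on all strings which the automaton explicitly accepts or rejects. Finally, $\Omega(nk^2)$ strings can be necessary, and no bound independent of the alphabet exists for general partial orders or when a missing edge counts as rejection.

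**Keywords:** *k*-acceptable languages, lattices, characteristic sets, query learning, grammatical inference

## 1. INTRODUCTION

Grammatical inference asks how a language can be recovered from information about its strings. The usual settings are those of Gold [1], Angluin [2] and Valiant [3]. In Gold's setting, efficiency is commonly measured by the criterion of de la Higuera [4]. The learner must run in polynomial time, and it must succeed on every sample that contains a certain small *characteristic set*.

The classical bounds for automata grow with the number of letters, so they say little about alphabets of numbers, vectors or structured objects. The *k*-edge automata of de la Higuera [5] address this by labelling edges with intervals. Jitpattanakul and Surarerks [6] studied their identification from characteristic sets whose size does not depend on the alphabet. Their definition allows a partial order, but their algorithm works with consecutive letters. The later algorithms of Fisman, Frenkel and Zilles [7] and of Habermehl and Loulergue [8] also use a total order. For guards given by arbitrary propositional formulas, [7] gives a negative result.

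More is known when queries are allowed. Mens and Maler [9] treat vectors with monotone partitions. Argyros and D'Antoni [10] reduce the learning of an automaton to the learning of its guards. For guards, Bshouty's monotone theory [11] learns a function on the Boolean cube when it and its complement are unions of few subcubes. Beimel and Kushilevitz [12] learn disjoint boxes in a full grid. These two algorithms change coordinates one at a time. This is impossible when letters have no independent coordinates, as with partitions, subspaces, rankings or vectors subject to constraints. On a general finite lattice, Bshouty [13] learns combinations of $d$ monotone functions, in a time that has $d$ in the exponent and grows with the number of immediate predecessors of the elements. Query learners can be converted into characteristic sets [14], but the resulting bounds grow with the dimension.

In this paper we show that meets and joins are enough. No coordinates, distributive law or access to neighbouring letters are needed. We first state the results for *complete* automata, which accept or reject every string.

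1. Over every countable lattice with available meets and joins, one polynomial-time algorithm identifies every complete *k*-edge automaton with $n$ states from a characteristic set of at most $nk(2n+3k)$ strings (Theorems 4.2 and 4.3).
2. Suppose that single sets $\{x:a\le x\}$ and $\{x:x\le b\}$ can be learned online, efficiently and with $\mu$ mistakes. Then these automata can be learned in polynomial time with membership queries and $O(n^2k+nk^4(\mu+1))$ improper equivalence queries (Theorem 4.4). This covers lattices of polynomial height and all sublattices of finite integer grids.
3. The term $nk^2$ in the first result is necessary. For partial orders that are not lattices, no bound in $n$ and $k$ exists, even at height three (Theorem 4.1).

For an incomplete automaton, the algorithms return a classifier that is correct on all strings ending in an accepting or a rejecting state. A membership query must then report when a string does neither. If such strings count as negative examples instead, a bound independent of the lattice is impossible (Theorem 4.1). We do not claim that the output has at most $k$ edges per state. As in [4, 6], the characteristic sets are shown to exist. We do not claim that they can be constructed in polynomial time, which the stronger criterion of [7] requires.

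Our starting point is Bshouty's idea [11] of ordering the points of the cube as they are seen from a base point. We show that a form of this order works in every lattice. The query algorithm needs a further argument, because it cannot descend to a local minimum and cannot tell which edge contains a given letter. We also use least counterexamples [14], the elimination of candidate states [15], and binary search in a counterexample [16].

Section 2 gives the definitions. Section 3 introduces the automata and proves the properties that both algorithms use. Section 4 contains the lower bounds and the two algorithms. Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 Alphabets and Lattices

An alphabet $\Sigma$ is a finite or countable partially ordered set. The set of its strings is $\Sigma^*$, and the null string is $\lambda$. For $a\le b$, the *interval* $[a,b]$ is $\{x:a\le x\le b\}$. The *height* of $\Sigma$ is the supremum of the numbers $h$ for which there is a chain $a_0<\dots<a_h$. The alphabet is a *lattice* if any two letters have a greatest lower bound $x\wedge y$ and a least upper bound $x\vee y$.

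Except in Theorem 4.1(b), $\Sigma$ is a lattice. Each letter has a unique binary code, and the learner has subroutines for $\wedge$ and $\vee$. It tests $x\le y$ by testing $x\wedge y=x$. A lattice operation or a comparison of codes counts as one step. If codes have length at most $\ell$ and the operations take time polynomial in $\ell$, our time bounds are polynomial in the usual sense.

### 2.2 Learning Criteria

A *classifier* is a function $f:\Sigma^*\to\{+,-,?\}$. A string $w$ is *classified* if $f(w)\ne{?}$. A classifier $H$ *extends* $f$ if $H(w)=f(w)$ for every classified string $w$. If $f$ classifies all strings, this means that $H=f$.

A *sample* of $f$ is a finite set $S$ of classified strings with their labels. We write $S(w)$ for the label of $w$, and put $S(w)={?}$ if $w$ is absent. The size of $S$ is $\|S\|=\sum_{w\in S}(|w|+1)$. A classifier is *consistent* with $S$ if it gives every string of $S$ its label.

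**Definition 2.1**

A sample $CS$ of $f$ is a *characteristic set* of $f$ for an algorithm $\mathcal A$ if $\mathcal A(S)$ extends $f$ for every sample $S$ of $f$ that contains $CS$.

A class is *identifiable from polynomial time and data* if some algorithm returns a consistent classifier in time polynomial in $\|S\|$, and has a characteristic set of polynomial size for every target in the class.

**Definition 2.2**

A *membership query* on $w$ returns $f(w)$. An *equivalence query* on a classifier $H$ either confirms that $H$ extends $f$, or returns a classified string $w$ with $H(w)\ne f(w)$. Our equivalence queries are *improper*: $H$ may be any classifier that can be evaluated in polynomial time.

**Definition 2.3**

A *filter learner* with mistake bound $\mu$ and time $T$ is a deterministic algorithm that receives a list of at most $\mu$ labelled letters and a further letter, and predicts *yes* or *no* within $T$ steps. It must have the following property. If $a\in\Sigma$ and $p_1,\dots,p_{\mu+1}$ are labelled by the truth of $a\le p_i$, then some $p_i$ is predicted correctly from the preceding labelled letters.

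An *ideal learner* is defined in the same way with the labels $p_i\le b$.

This is the mistake-bound model [17], with a learner that is updated only on its mistakes.

## 3. *k*-EDGE AUTOMATA OVER LATTICES AND THEIR PROPERTIES

We use the automata of [5, 6].

**Definition 3.1**

A *k-edge deterministic finite automaton* ($k$-DFA) $M$ has a finite set $Q$ of states, an initial state, and disjoint sets $F_A,F_R\subseteq Q$ of accepting and rejecting states. Each state has at most $k$ outgoing edges, each labelled by an interval. Two edges that leave the same state and whose intervals meet must have the same target.

We put $M(w)=+$ if the run on $w$ ends in $F_A$, and $M(w)=-$ if it ends in $F_R$. Otherwise, in particular if there is no run, $M(w)={?}$. The automaton is *complete* if $Q=F_A\cup F_R$ and the intervals at each state cover $\Sigma$.

If a string $u$ has a run, the *edges of $u$* are the intervals on the edges that leave the state reached by $u$. If $x$ and $y$ lie on a common edge of $u$, then $M(uxv)=M(uyv)$ for every $v$. Two strings $u,u'$ are *distinguishable* if $M(uv)\ne M(u'v)$ for some $v$.

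**Remark:** Over a finite chain, every $k$-DFA can be completed without changing its set of accepted strings. This takes one more state and at most $2k+1$ edges per state. Complete automata therefore account for all $k$-acceptable languages over such alphabets.

**Definition 3.2**

For letters $x,y,z$, write
$$y\preceq_z x\quad\text{if}\quad x\wedge z\le y\le x\vee z .$$
The *trace* of $y$ at $z$ is the pair $(y\wedge z,\;y\vee z)$. The *gate* of an interval $I=[a,b]$ at $z$ is the letter
$$g_z(I)=(z\vee a)\wedge b .$$

One may read $y\preceq_z x$ as saying that $y$ stands between $z$ and $x$. The word *gate* is borrowed from metric geometry [18].

**Example 3.1**

In $\mathbb Z^2$, let $z=(0,0)$ and $I=[(2,-1),(5,3)]$. The gate is $(2,0)$. The letters $x$ with $(2,0)\preceq_z x$ form the half-plane $x_1\ge2$, which contains $I$.

**Proposition 3.1** *The following hold in every lattice.*

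*(i) $y\preceq_z x$ if and only if $x\wedge z\le y\wedge z$ and $y\vee z\le x\vee z$. Hence $\preceq_z$ is reflexive and transitive, and two letters precede each other exactly when their traces are equal.*

*(ii) If an interval contains $x$ and $z$, and $y\preceq_z x$, then it contains $y$. In particular, $y\preceq_z z$ only for $y=z$.*

**Proof:** Since $x\wedge z\le z$, the inequality $x\wedge z\le y$ is equivalent to $x\wedge z\le y\wedge z$. The other inequality is dual, which proves (i). If $x,z\in[a,b]$ and $y\preceq_z x$, then $a\le x\wedge z\le y\le x\vee z\le b$, which proves (ii). ■

**Proposition 3.2** *The gate $g=g_z(I)$ belongs to $I$, and $g\preceq_z x$ for every $x\in I$. If $z\in I$, then $g=z$.*

**Proof:** Let $I=[a,b]$. Both $z\vee a$ and $b$ are above $a$, so $a\le g\le b$. For $x\in I$, the letter $x\wedge z$ is below both $z\vee a$ and $b$. Therefore $x\wedge z\le g\le z\vee a\le z\vee x$. The last claim follows from the formula for $g$. ■

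Both algorithms build classifiers of the following form.

**Definition 3.3**

A *hypothesis* $H$ has a list $U$ of strings, called its *states*, which begins with $\lambda$. Each state $u$ has an output in $\{+,-,?\}$ and a list of letters, called its *bases*. For each base $z$ of $u$ it has:

- a test on letters, where we say that $z$ *sees* $x$ if $x$ passes the test;
- a set $X(u,z)\subsetneq U$ of *excluded* states.

These data belong to the pair $(u,z)$. Let $\mathrm{next}(u,z)$ be the first state of $U$ outside $X(u,z)$.

On reading $x$ in state $u$, the hypothesis moves to $\mathrm{next}(u,z)$, where $z$ is the first base of $u$ that sees $x$. It blocks if there is no such base. We write $H(u,v)$ for the output reached by reading $v$ from $u$, with $H(u,v)={?}$ if it blocks. Finally, $H(w)=H(\lambda,w)$.

The algorithms start with the single state $\lambda$ and no bases. They share two procedures.

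- $ADD(u,x)$ appends $x$ to the bases of $u$. The new base sees every letter, and $X(u,x)=\varnothing$.
- $EXCLUDE(u,z)$ puts $\mathrm{next}(u,z)$ into $X(u,z)$. If this makes $X(u,z)=U$, it appends $uz$ to $U$ as a state without bases.

For a target $M$, a call $ADD(u,x)$ is *legal* if $x$ lies on an edge of $u$ that contains no base of $u$. A call $EXCLUDE(u,z)$ is *legal* if $uz$ and $\mathrm{next}(u,z)$ are distinguishable.

**Proposition 3.3** *Let $M$ be a $k$-DFA with $n$ states, and suppose that all calls are legal. Then $U$ consists of at most $n$ pairwise distinguishable strings, each shorter than $n$. Each state has at most $k$ bases, and $EXCLUDE$ is called at most $n-1$ times for each base.*

**Proof:** By induction, every state $u$ and every string $uz$ with $z$ a base of $u$ has a run in $M$. A new state is distinguishable from all older ones, so the strings of $U$ reach different states of $M$. As $U$ is closed under prefixes, they are shorter than $n$.

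Each call $ADD(u,x)$ increases the number of edges of $u$ that contain a base. Each call $EXCLUDE(u,z)$ enlarges $X(u,z)$, and no member of this set reaches the same state of $M$ as $uz$. ■

## 4. LEARNABILITY OF *k*-EDGE AUTOMATA OVER LATTICES

We first show what cannot be achieved, and then give the two algorithms.

### 4.1 Lower Bounds on Characteristic Sets

The counting argument below is standard in the theory of teaching; see [19].

**Lemma 4.1** *Let $f_\sigma$, $\sigma\in\{0,1\}^t$, be classifiers, and let $W_1,\dots,W_t$ be disjoint sets of strings. Suppose that, whenever $\sigma$ and $\sigma'$ differ only in bit $i$, the two classifiers agree outside $W_i$ and give opposite labels to some string. Then, for every learning algorithm, some $f_\sigma$ has no characteristic set with fewer than $t/2$ strings.*

**Proof:** Suppose that every $f_\sigma$ has a characteristic set $CS_\sigma$, and let $\sigma,\sigma'$ differ only in bit $i$. If neither characteristic set meets $W_i$, their union is a sample of both classifiers. The output on this union would extend both, which is impossible. Summing over the $t2^{t-1}$ such pairs gives $\sum_\sigma|CS_\sigma|\ge t2^{t-1}$. ■

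**Theorem 4.1** *The following bounds hold for every learning algorithm, whatever its running time.*

*(a) For $n\ge3$ and $k\ge7$, there is a finite lattice over which some complete $k$-DFA with $n$ states needs a characteristic set of at least $\frac12(n-2)\lfloor(k-2)/5\rfloor^2$ strings.*

*(b) For every $r\ge1$, there is a finite partial order of height three over which some complete 4-DFA with three states needs at least $r/2$ strings.*

*(c) Suppose that every string that is not accepted is labelled negative. For every $r\ge1$, there is a finite lattice over which some 2-DFA with two states needs at least $r/2$ strings.*

**Proof:** (a) Let $r=\lfloor(k-2)/5\rfloor$. Take distinct symbols $\alpha_i,\alpha_i',\beta_i,\beta_i'$ for $1\le i\le r$, and let $\top$ be the set of all of them. Put $A=\{\alpha_1,\dots,\alpha_r\}$ and $B=\{\beta_1,\dots,\beta_r\}$. The letters are $\top$, the subsets of $A$, the subsets of $B$, and the sets
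$$x_{ij}=\{\alpha_i,\beta_j\},\qquad P_i(C)=\{\alpha_i,\alpha_i'\}\cup C\ \ (C\subseteq B),\qquad N_j(C)=\{\beta_j,\beta_j'\}\cup C\ \ (C\subseteq A).$$
This family is closed under intersection and contains $\top$, so it is a lattice under inclusion.

For $R\subseteq\{1,\dots,r\}^2$, take the positive intervals
$$[\varnothing,A],\qquad [P_i(\varnothing),P_i(B)],\qquad [\{\alpha_i\},P_i(\{\beta_j:(i,j)\in R\})]$$
and the negative intervals
$$[\{\beta_j\},B],\qquad [N_j(\varnothing),N_j(A)],\qquad [\{\beta_j\},N_j(\{\alpha_i:(i,j)\notin R\})].$$
These $5r+1$ intervals cover all letters except $\top$, and no letter receives both signs. The letter $x_{ij}$ is positive exactly when $(i,j)\in R$. The sign of every other letter is independent of $R$.

Use an accepting sink, a rejecting sink, and rejecting states $q_1,\dots,q_{n-2}$, with $q_1$ initial. At $q_s$, use the intervals of an arbitrary set $R_s$, each leading to the sink of its sign. The edge $[\top,\top]$ leads to $q_{s+1}$, or to the rejecting sink if $s=n-2$. Changing the membership of $(i,j)$ in $R_s$ changes exactly the labels of the strings that begin with $\top^{s-1}x_{ij}$. Lemma 4.1 applies with $t=(n-2)r^2$.

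(b) The letters are $a,c,b^-,b^+,d^-,d^+,x_1,\dots,x_r$, together with $b_R$ and $d_R$ for $R\subseteq\{1,\dots,r\}$. The order is generated by
$$a<b^-<b_R<b^+,\qquad c<d^-<d_R<d^+,\qquad a<x_i,\qquad c<x_i,$$
and by $x_i<b_R$ for $i\in R$ and $x_i<d_R$ for $i\notin R$. Its height is three.

From a rejecting initial state, send $[a,b_R]$ and $[b^-,b^+]$ to an accepting sink. Send $[c,d_R]$ and $[d^-,d^+]$ to a rejecting sink. These four intervals cover the alphabet, so they can also serve as the loops at the sinks. The letter $x_i$ is positive exactly when $i\in R$, and all other signs are fixed. Apply Lemma 4.1 with $W_i=x_i\Sigma^*$.

(c) The letters are $\varnothing$, the sets $\{i\}$ for $1\le i\le r$, and the subsets of $\{0,\dots,r\}$ that contain $0$. They form a lattice under inclusion. For $R\subseteq\{1,\dots,r\}$, let the edges $[\varnothing,\{0\}\cup R]$ and $[\{0\},\{0,\dots,r\}]$ lead from a rejecting initial state to an accepting state without edges. The accepted strings are all single letters except the $\{i\}$ with $i\notin R$. Apply Lemma 4.1 with $t=r$. ■

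### 4.2 Learning from Positive and Negative Examples

#### 4.2.1 The learning algorithm *GATE*

For each base $z$ of a state $u$, the algorithm stores a set $B(u,z)$ of traces at $z$. The base sees $x$ unless $y\preceq_z x$ for some letter $y$ whose trace is stored. By Proposition 3.1(i), this test needs only the traces. By transitivity, a base that sees $x$ also sees every $y\preceq_z x$. The output of a state $u$ is $S(u)$.

A *defect* is a triple $(u,x,v)\in U\times\Sigma\times\Sigma^*$ with $S(uxv)\ne{?}$ for which one of the following holds:

- no base of $u$ sees $x$;
- some base $z$ of $u$ sees $x$, and $H(\mathrm{next}(u,z),v)\ne S(uxv)$.

Defects are ordered first by $|v|$, then by the position of $u$ in $U$, and then by the length-lexicographic order of the binary code of $xv$. This is a well-order. A member $y$ of a set $Y$ of letters is *minimal* if every $y'\in Y$ with $y'\preceq_z y$ has the same trace as $y$.

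```
Algorithm: GATE
Input:  a sample S
Output: a hypothesis H

Start with the state λ and no bases
While there is a defect do
    (u,x,v) ← the least defect;  c ← S(uxv)
    If no base of u sees x then ADD(u,x)
    Else
        z ← the first base of u that sees x and has H(next(u,z),v) ≠ c
        If S(uzv) = c then EXCLUDE(u,z)
        Else                                      (a gate round)
            Y ← { y : S(uyv) = c and y ≼_z x }
            Add to B(u,z) the traces of all minimal members of Y
        Endif
    Endif
Endwhile
Return H
```

**Figure 1.** The *GATE* algorithm.

**Lemma 4.2** *Let $S$ be any set of labelled strings, finite or infinite.*

*(i) If there is no defect, then $H(u,s)=S(us)$ whenever $u\in U$ and $S(us)\ne{?}$.*

*(ii) When $EXCLUDE(u,z)$ is called, $S(uzv)\ne S(u'v)$ for $u'=\mathrm{next}(u,z)$.*

**Proof:** Suppose that $S(us)\ne{?}$ and $H(u,s)\ne S(us)$. Then $s\ne\lambda$, because the output of $u$ is $S(u)$. Writing $s=x'v'$, we see that $(u,x',v')$ is a defect. This proves (i).

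In (ii) we have $S(uzv)=c$ and $H(u',v)\ne c$. If $S(u'v)=c$, the same observation gives a defect whose third component is shorter than $v$. This contradicts the choice of the least defect. ■

#### 4.2.2 Time analysis of *GATE*

**Lemma 4.3** *On every sample $S$, GATE returns a consistent hypothesis in time polynomial in $\|S\|$.*

**Proof:** Let $P$ consist of $\lambda$ and the prefixes of the strings of $S$. Every base $z$ of $u$ satisfies $uz\in P$, so all states belong to $P$.

In a gate round $z\notin Y$. By Proposition 3.1(ii), a base therefore always sees itself and is never added twice. By Lemma 4.2(ii), $uz$ never enters $X(u,z)$, so no state is added twice. Hence there are at most $|P|$ calls of $ADD$ and $|P|^2$ calls of $EXCLUDE$.

In a gate round, $Y$ is finite and contains $x$. After that round $z$ never sees $x$ again. Since $ux\in P$, there are at most $|P|^2$ gate rounds, and each stores at most $|P|$ traces.

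The hypothesis thus has polynomial size throughout. Its defects can be listed by trying all decompositions of the strings of $S$. Consistency follows from Lemma 4.2(i) with $u=\lambda$. ■

#### 4.2.3 Characteristic sets of *GATE*

Fix a $k$-DFA $M$ with $n$ states, where $k\ge1$. Let $S^*$ be the set of all its classified strings, so that $S^*(w)=M(w)$. The *ideal run* is the run of *GATE* on $S^*$. It is used only in the analysis.

For a gate round of the ideal run, put
$$G=Y\cap\{g_z(I): I\text{ is an edge of }u\}.$$

**Lemma 4.4** *The ideal run has the following properties.*

*(i) All calls of $ADD$ and $EXCLUDE$ are legal.*

*(ii) In a gate round, $G\ne\varnothing$. If $G\subseteq Y'\subseteq Y$, then the minimal members of $Y'$ and of $G$ have the same traces.*

*(iii) For a fixed base, the sets $G$ of all its gate rounds have total size at most $k-1$.*

*In particular, the ideal run ends, and its output extends $M$.*

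**Proof:** (i) Every trace in $B(u,z)$ comes from a letter $y$ with $M(uyv)\ne M(uzv)$ for some $v$. Such a letter shares no edge of $u$ with $z$. By Proposition 3.1(ii), $z$ sees every letter of every edge of $u$ that contains $z$.

When $ADD(u,x)$ is called, $M(uxv)\ne{?}$, so $x$ lies on an edge of $u$. No base sees $x$, so this edge contains no base. Calls of $EXCLUDE$ are legal by Lemma 4.2(ii).

(ii) Let $y\in Y$. It lies on an edge $I$ of $u$. By Proposition 3.2, the gate $g=g_z(I)$ satisfies $M(ugv)=c$ and $g\preceq_z y\preceq_z x$. Thus every member of $Y$ is preceded by a member of $G$. As $x\in Y$, the set $G$ is not empty.

A minimal member of $Y'$ has the same trace as the member of $G$ that precedes it, and that member is minimal in $G$. Conversely, let $g$ be minimal in $G$, and let $y\preceq_z g$ with $y\in Y'$. Some $g'\in G$ satisfies $g'\preceq_z y\preceq_z g$, so all three traces are equal. Hence $g$ is minimal in $Y'$.

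(iii) Before the round, $z$ sees $x$, and hence every member of $G$. After the round it sees no member of $G$, because each is preceded by a minimal one. The sets $G$ of different rounds are therefore disjoint. They consist of gates other than $z$, and at least one edge of $u$ has the gate $z$. This proves (iii).

Proposition 3.3 now bounds the number of rounds, and Lemma 4.2(i) gives the last claim. ■

Let $CS$ consist of the classified strings among the following:

- every state $u$ created in the ideal run;
- for every round, the string $uxv$ and, if a base $z$ is selected, the string $uzv$;
- for every gate round, the strings $ugv$ with $g\in G$.

**Lemma 4.5** *On every sample $S$ of $M$ that contains $CS$, GATE builds the same sequence of hypotheses as in the ideal run.*

**Proof:** Every state $u$ of the ideal run satisfies $S(u)=M(u)$. Indeed, $u$ belongs to $CS$ if it is classified, and to no sample otherwise. Thus both runs give it the same output.

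Suppose that the runs agree before some round. Every defect for $S$ is a defect for $S^*$, and the string of the least defect for $S^*$ is in $S$. Both runs therefore choose the same defect and, where applicable, the same base $z$. Also $S(uzv)=M(uzv)$, so they take the same branch.

In a gate round, the set computed from $S$ lies between $G$ and the set $Y$ of the ideal run. By Lemma 4.4(ii), the same traces are stored. When $S^*$ has no defect, neither has $S$. ■

**Lemma 4.6** *$CS$ has at most $nk(2n+3k-3)$ strings. They are shorter than $n^2+2n$, and shorter than $3n$ if $M$ is complete.*

**Proof:** There are at most $n$ states, $nk$ calls of $ADD$, $nk(n-1)$ calls of $EXCLUDE$ and $nk(k-1)$ gate rounds. The sets $G$ have total size at most $nk(k-1)$. Hence
$$|CS|\le n+nk+2nk(n-1)+3nk(k-1)\le nk(2n+3k-3).$$

Since $|u|\le n-1$, it remains to bound $|v|$ in a least defect $(u,x,v)$. Read $v$ in $M$ from the state reached by $ux$, and simultaneously in $H$ from $\mathrm{next}(u,z)$. Regard blocking as an additional sink of $H$ with output $?$, and start in this sink if no base sees $x$. There are at most $n(n+1)$ pairs of states. If a pair occurred twice, deleting the letters between its occurrences would give a smaller defect. Thus $|v|<n(n+1)$.

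Now let $M$ be complete. If no base sees $x$, then $(u,x,\lambda)$ is a defect, so $v=\lambda$. Otherwise $v$ is a shortest string on which the two starting states give different outputs. The two machines together have at most $2n+1$ states. Partition these by their outputs on strings of length at most $i$. For $i=0$ there are at least two blocks, and the number of blocks increases with $i$ until the partition is stable. Therefore $|v|\le2n-1$. ■

**Theorem 4.2** *Let $\Sigma$ be a lattice presented as in Section 2.1, and let $M$ be any $k$-DFA over $\Sigma$ with $n$ states. GATE runs in polynomial time and is consistent on every sample. The classifier $M$ has a characteristic set of at most $nk(2n+3k)$ strings, each shorter than $n^2+2n$. On every sample of $M$ that contains this set, GATE returns the same hypothesis. This hypothesis extends $M$ and has at most $n$ states, $nk$ bases and $nk(k-1)$ stored traces.*

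**Proof:** Combine Proposition 3.3 with Lemmas 4.3–4.6. ■

In particular, the hypotheses converge on every presentation of the classified strings. For a complete target, the result can also be written with interval edges.

**Theorem 4.3** *Over every lattice presented as in Section 2.1, complete $k$-DFAs are identifiable from polynomial time and data by deterministic automata with interval edges. A target with $n$ states has a characteristic set of at most $nk(2n+3k)$ strings, each shorter than $3n$. On a sample $S$ containing this set, the output is an equivalent complete automaton with the least number of states and at most $\|S\|^2$ edges per state.*

**Proof:** Run *GATE*. For each state $u$ and each interval $J$ whose endpoints occur in $S$, compute
$$D(u,J)=\{\mathrm{next}(u,z): z\text{ is a base of }u\text{ that sees }g_z(J)\}.$$
If this set consists of one state $u'$, create an edge from $u$ to $u'$ labelled $J$. Keep the outputs of the states. Two intervals $[a,b]$ and $[a',b']$ meet exactly when $a\vee a'\le b\wedge b'$, so determinism can be checked. If the automaton is not deterministic or not consistent with $S$, return instead the prefix tree of $S$ with one-letter intervals. This takes polynomial time and always gives a consistent output.

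Add to $CS$ the endpoints of the edges of $M$, as at most $2nk$ strings of length one. By Lemma 4.6, the stated bounds hold. Suppose that $S$ contains the enlarged set.

The final hypothesis has no defect for $S^*$, and $M$ classifies all strings. Thus every letter $x$ is seen by some base of $u$. If $z$ is such a base and $u'=\mathrm{next}(u,z)$, then
$$M(uxv)=H(u',v)=M(u'v)\qquad\text{for all }v.$$
The states are pairwise distinguishable, so $u'$ depends only on $u$ and $x$. Call it $\delta(u,x)$. The same equation shows that $\delta(u,\cdot)$ is constant on each edge of $u$ in $M$.

By Proposition 3.2, a base sees some letter of $J$ if and only if it sees the gate of $J$. Hence $D(u,J)=\{\delta(u,x):x\in J\}$. Every created edge therefore agrees with $\delta$. Every edge of $u$ in $M$ is created, and these edges cover $\Sigma$.

The output is thus a complete deterministic automaton equivalent to $M$. No such automaton has fewer states, because the strings of $U$ are pairwise distinguishable. ■

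The total size of this characteristic set is $O(n^2k(n+k))$. For $k\le n$ this is $O(n^3k)$, the bound stated in [6], now for every such lattice. For $k\ge\max(n,7)$ and $n\ge3$, Theorem 4.1(a) shows that the worst-case number of strings is optimal up to a constant factor.

### 4.3 Learning from Queries

An arbitrary counterexample need not contain a gate, and we have no general way to search for one. Instead we move a letter towards the base and learn the region behind its edge. The letter may cross into another edge without our knowing it. The analysis bounds the damage caused by such crossings in terms of $k$ alone.

#### 4.3.1 The learning algorithm *WALK*

The algorithm is given $k$, a filter learner and an ideal learner, both with mistake bound $\mu$ and time $T$. The output of a state $u$ is $M(u)$, obtained by a membership query.

Each base $z$ of $u$ has a set of *walkers* and an *archive* of letters, both initially empty. A walker has a current letter $y$, a fixed string $v$ and a fixed label $c\ne{?}$, such that
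$$M(uyv)=c\ne M(uzv).\tag{1}$$
Its letter is changed only by the following two operations, which preserve (1).

- An *upper probe* with a letter $p\ge z$ asks whether $M(u\,(y\wedge p)\,v)=c$. If the answer is yes, $y$ is replaced by $y\wedge p$.
- A *lower probe* with a letter $p\le z$ asks whether $M(u\,(y\vee p)\,v)=c$. If the answer is yes, $y$ is replaced by $y\vee p$.

Each walker keeps two lists of labelled letters, initially empty. From the first, the filter learner predicts the answers to upper probes. From the second, the ideal learner predicts the answers to lower probes. When a prediction is wrong, $p$ and its answer are appended to the corresponding list. We call this a *correction*. A list that reaches $\mu+1$ entries is emptied.

To *pull* a walker towards $x$ means to make an upper probe with $x\vee z$ and then a lower probe with $x\wedge z$. The pull *succeeds* if both answers are yes. The walker *hides* $x$ if both answers are predicted to be yes. The base sees $x$ if none of its walkers hides $x$. This test uses no queries.

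The procedure $BIRTH(u,z,x,v,c)$ creates a walker with letter $x$, string $v$ and label $c$. It then makes $k$ passes through the archive of the base. In each pass it pulls the new walker towards every archived letter in turn. Afterwards it adds to the archive the $k$ letters held by the walker at the ends of the passes.

A counterexample $w=x_1\cdots x_m$ with $M(w)=c$ is processed as in [16]. Let $u_i$ be the state of $H$ after $i$ letters. Call $i$ *good* if $u_i$ exists and $M(u_ix_{i+1}\cdots x_m)=c$. Then $0$ is good and $m$ is not. Binary search finds a good $i$ such that $i+1$ is not good.

The procedure $LOCATE(w)$ returns $(u,x,v)=(u_i,\,x_{i+1},\,x_{i+2}\cdots x_m)$. We have $M(uxv)=c$. Moreover, either no base of $u$ sees $x$, or the first base $z$ that sees $x$ satisfies
$$M(\mathrm{next}(u,z)\,v)\ne c.\tag{2}$$

```
Algorithm: WALK
Input:  k, a filter learner, an ideal learner, and the two oracles
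Output: a hypothesis H

Start with the state λ and no bases
While the equivalence query on H returns a counterexample w do
    c ← M(w);  (u,x,v) ← LOCATE(w)
    If no base of u sees x then
        For each base of u, pull towards x one of its walkers that hides x
        If all these pulls succeed then ADD(u,x)
    Else
        z ← the first base of u that sees x
        If M(uzv) = c then EXCLUDE(u,z)
        Else
            Pull every walker of z towards x
            If all these pulls fail then BIRTH(u,z,x,v,c)
        Endif
    Endif
Endwhile
Return H
```

**Figure 2.** The *WALK* algorithm. A condition on all pulls holds if there are none.

#### 4.3.2 Analysis of *WALK*

Fix a base $z$ of a state $u$. For any letter $y$, put
$$E(y)=\{[a,b]\text{ an edge of }u:\ a\le y\vee z\ \text{ and }\ y\wedge z\le b\}.$$
Every edge that contains $y$ belongs to $E(y)$. By Proposition 3.1(i), $y'\preceq_z y$ implies $E(y')\subseteq E(y)$.

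**Lemma 4.7** *The letter $y$ of a walker has the following properties.*

*(i) It always lies on an edge of $u$, and it only moves downwards in $\preceq_z$. Hence $E(y)$ changes at most $k-1$ times.*

*(ii) After a successful pull towards $x$, we have $y\preceq_z x$.*

*(iii) If $y\in I$ and $I\in E(x)$, then a pull towards $x$ succeeds.*

*(iv) Suppose that $y$ lies on the edge $I=[a,b]$ at the start of a period during which $E(y)$ does not change. Then $y$ stays in $I$ during this period. An upper probe with $p$ answers yes exactly when $a\le p$, and a lower probe exactly when $p\le b$.*

**Proof:** By (1), $y$ lies on an edge of $u$, so $E(y)\ne\varnothing$. If $p\ge z$, then $y\wedge z\le y\wedge p\le y$, and so $y\wedge p\preceq_z y$. Lower probes are dual. This proves (i).

A successful pull replaces $y$ by $(y\wedge(x\vee z))\vee(x\wedge z)$. This letter lies between $x\wedge z$ and $x\vee z$, which proves (ii).

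Let $y\in I=[a,b]$. If $a\le p$, then $y\wedge p\in I$. The upper probe therefore answers yes and leaves the walker in $I$. Dually, the same holds for a lower probe with $p\le b$. Applying these facts to $x\vee z$ and then to $x\wedge z$ proves (iii).

For (iv), it remains to consider an upper probe with $a\not\le p$, since the lower case is dual. If it answered yes, the new letter $y'=y\wedge p$ would satisfy $y'\vee z\le p$. Then $a\not\le y'\vee z$, so $I$ would leave $E(y)$, contrary to the assumption. The answer is therefore no, and $y$ does not move. ■

**Lemma 4.8** *Each walker receives fewer than $2k(\mu+1)$ corrections.*

**Proof:** Consider a period in which one of its lists grows from empty to $\mu+1$ entries. If $E(y)$ did not change during this period, Lemma 4.7(iv) would give one letter $a$ such that all these entries are labelled by $a\le p$, or one letter $b$ such that all are labelled by $p\le b$. Every entry was predicted wrongly, so this would contradict Definition 2.3.

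By Lemma 4.7(i), each list is therefore emptied at most $k-1$ times. It receives at most $(k-1)(\mu+1)+\mu$ corrections. ■

**Lemma 4.9** *Each base has at most $k^2$ walkers.*

**Proof:** Number the walkers of the base in order of birth, and let $x_t$ be the initial letter of walker $t$. By Lemma 4.7(i), one of its $k$ passes leaves $E(y)$ unchanged. Fix such a pass. Let $I_t$ be an edge that contains the letter at its start, and let $y_t$ be the letter at its end. By Lemma 4.7(iv), the walker stays in $I_t$ throughout this pass. Thus $y_t\in I_t$. Also $y_t\preceq_z x_t$, and $y_t$ is archived.

Suppose that $s<t$ and $I_s=I_t$. We claim that $E(y_t)\subsetneq E(y_s)$.

Since $y_s\in I_t$, we have $I_t\in E(y_s)$. In the chosen pass of walker $t$, the pull towards $y_s$ therefore succeeds by Lemma 4.7(iii). Parts (ii) and (i) give $y_t\preceq_z y_s$, and so $E(y_t)\subseteq E(y_s)$.

Just before walker $t$ was born, a pull of walker $s$ towards $x_t$ failed. Let $y$ be the letter of walker $s$ before that pull, and let $J$ be an edge that contains $y$. Since $y\preceq_z y_s$, we have $J\in E(y_s)$. By Lemma 4.7(iii), $J\notin E(x_t)$, and hence $J\notin E(y_t)$. This proves the claim.

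For a fixed edge $I$, the sets $E(y_t)$ with $I_t=I$ thus form a strictly decreasing sequence of nonempty sets of edges. Such a sequence has at most $k$ terms, and there are at most $k$ choices of $I$. ■

**Theorem 4.4** *Let $\Sigma$ be a lattice presented as in Section 2.1, with filter and ideal learners of mistake bound $\mu$ and time $T$. Let $M$ be a $k$-DFA over $\Sigma$ with $n$ states. Using the queries of Definition 2.2, WALK finds a hypothesis that extends $M$ after at most*
$$n^2k+nk^3+2nk^4(\mu+1)$$
*counterexamples. If these have length at most $m$, it makes $O(k^4+\log(m+1))$ membership queries per counterexample and runs in time polynomial in $n,k,\mu,m$ and $T$. If $M$ is complete, the hypothesis is equivalent to $M$.*

**Proof:** Calls of $EXCLUDE$ are legal by (2). Suppose that $ADD(u,x)$ is called. Since $M(uxv)\ne{?}$, the letter $x$ lies on an edge $I$ of $u$. By Lemma 4.7(ii), every base $z$ of $u$ has a walker whose letter satisfies $y\preceq_z x$. If $z\in I$, then $y\in I$ by Proposition 3.1(ii), which contradicts (1). Hence this call is also legal.

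Every round makes a correction or calls $ADD$, $EXCLUDE$ or $BIRTH$. Indeed, a failed pull of a walker that hides $x$ contradicts a prediction. So does a successful pull of a walker that does not hide $x$.

By Proposition 3.3, there are at most $nk$ bases and at most $n^2k$ calls of $ADD$ and $EXCLUDE$ together. By Lemma 4.9, there are at most $nk^3$ births. By Lemma 4.8, there are at most $2nk^4(\mu+1)$ corrections. This bounds the number of rounds.

The procedure $LOCATE$ makes $O(\log(m+1))$ queries. Outside $BIRTH$, a round makes at most $k^2$ pulls. An archive has at most $k^3$ letters, so $BIRTH$ makes at most $k^4$ pulls. Each pull takes two queries. Finally, evaluating $H$ on one letter takes $O(k^3)$ predictions and lattice operations, which gives the time bound. ■

**Corollary 4.1** *The conclusion of Theorem 4.4 holds in each of the following cases.*

*(a) $\Sigma$ has height $h$. Then $\mu=h+1$, and $T$ is polynomial in $h$.*

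*(b) $\Sigma$ is any sublattice of $\{1,\dots,N\}^d$ with $N\ge2$. Then $\mu=O(d\log N)$, and $T$ is polynomial in $d$ and $\log N$.*

**Proof:** (a) The filter learner predicts no while its list has no positive letter. Afterwards it predicts yes exactly on the letters above the meet of the positive letters. On labels given by a principal filter, each mistake after the first strictly lowers this meet. The ideal learner is dual.

(b) Maass and Warmuth [20] learn an axis-parallel box in $\{1,\dots,N\}^d$ online with $O(d\log N)$ mistakes, in time polynomial in $d$ and $\log N$. Principal filters and ideals of $\Sigma$ are restrictions of such boxes. On lists that no box explains, we stop their algorithm at its time bound and predict no if it has not answered. ■

Part (a) gives time polynomial in $n,k,m$ and $d$ for the following alphabets:

- the partitions of a $d$-element set;
- the subspaces of a $d$-dimensional space over a fixed finite field;
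- the permutations of $d$ items in the weak order;
- the down-sets of any partial order on $d$ points.

The first three are not distributive for $d\ge3$. In part (b), the learner need not know the sublattice, because it queries only letters formed by meets and joins of letters it has received. Replacing equivalence queries by random classified strings, as in [2], gives PAC learners with membership queries in all these cases.

## 5. CONCLUSION

Characteristic sets of size independent of the alphabet do not require a total order. For complete $k$-edge automata they exist over every countable lattice, and a learner with access to meets and joins can use them in polynomial time. With improper equivalence queries and membership queries, efficient online learning of one principal filter and one principal ideal suffices for the whole class. Both results extend to the strings that an incomplete automaton explicitly accepts or rejects. The bound on characteristic sets fails for general partial orders, and it fails if missing edges count as rejection.

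Two questions remain open. One is whether the interval automaton of Theorem 4.3 can be given a number of edges polynomial in $n$ and $k$. The other is whether characteristic sets of the same order of size can be constructed from the target in polynomial time.
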